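\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib,enumitem,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KD}{\texttt{KD}}
\newcommand{\KI}{\texttt{KI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gapstar}{\mathrm{gap}^*}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Separating the Mean and Tail Exponents of Regret\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the known tail bounds for optimistic reinforcement learning, one exponent plays two roles: the expected regret over $K$ episodes is of order $K^\alpha$, and linear regret has probability $\exp(-\Omega(K^\alpha))$. We determine by how much the tail exponent can exceed the mean exponent on all instances at once. Consider tabular Markov decision processes with $S$ states and horizon $H$, whose global $Q^*$-gap is known to be at least $g_0$. Among algorithms whose excess is never negative on this class, the largest excess that can be guaranteed at gap $g\ge g_0$ is
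\[
\frac{g}{(H-1)!}\Big(\frac{2g_0}{S}\Big)^{H-2},
\]
up to a factor that tends to one as $g\to0$ and $S\to\infty$. The lower bound runs a counter through an exponentially long chain of instances, each of which can be mistaken for its predecessor.

For $H\ge3$, it follows that no improvement in terms of the $Q^*$-gap alone is possible without prior knowledge of the gap. A variant of UCBVI that uses no such knowledge nevertheless has a positive excess on every instance. It guarantees nearly $\Delta/H$, where $\Delta$ is the difference between the two largest policy values, and no algorithm can guarantee more than $\Delta/(H-2)$.
\end{abstract}

\section{Introduction}

This paper concerns the distribution of the regret $R_K$ that a learner accumulates over $K$ episodes of a finite-horizon Markov decision process (MDP) with unknown transitions. The mean of $R_K$ is well understood, both in the worst case \citep{azar} and in terms of suboptimality gaps \citep{simchowitz,dann}.

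\citet{km} bounded the whole tail of $R_K$ under a global $Q^*$-gap. They run optimistic algorithms with an exploration budget $K^\alpha$. For $\alpha\in(0,1)$, every fixed MDP and every $\eps>0$, their results give
\begin{equation}\label{eq:known}
\E[R_K]=\mathcal O(K^{\alpha}),\qquad \PP(R_K\ge\eps K)\le\exp\big(-\Omega(K^{\alpha})\big).
\end{equation}
The sharper bounds of \citet{leeoh} pair the exponents in the same way. This pairing is regarded as optimal because of the bandit lower bound of \citet{szz}.

That lower bound, however, compares the tail on one instance with the mean on a \emph{different} instance. It does not say whether the two exponents in \eqref{eq:known} must agree on the same MDP. Call the tail exponent minus the mean exponent the \emph{separation} of an algorithm on an MDP. Then \eqref{eq:known} guarantees a separation of at least zero. We ask how large a separation can be guaranteed on all MDPs simultaneously, and obtain the following answers.
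\begin{itemize}[leftmargin=*]
\item We prove a lower bound for all algorithms. If the $Q^*$-gap is known to be at least $g_0$, the separation that can be guaranteed at gap $g$ is at most about $g(2g_0/S)^{H-2}/(H-1)!$ (Theorem~\ref{thm:lower}). The true gap enters once, and the bound known in advance enters $H-2$ times.
\item An anytime algorithm attains this bound, including its leading constant for small gaps and large state spaces (Theorem~\ref{thm:upper}).
\item The exponential dependence on $H$ requires transitions of probability zero. If all transitions are positive, however small, the answer is $\Theta(g/(SH^2))$ and no knowledge of the gap is needed (Proposition~\ref{prop:positive}).
\item UCBVI with a budget that depends on its own optimistic value has positive separation on every MDP, with explicit finite-$K$ bounds (Theorem~\ref{thm:ucbvi}). Its guarantee is optimal up to a factor arbitrarily close to $H/(H-2)$, even on MDPs whose $Q^*$-gap is $1/4$ (Theorem~\ref{thm:policygap}).
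\end{itemize}
The relation in \eqref{eq:known} can therefore be improved by a power of $K$ on every MDP. But for $H\ge3$ it is the best relation between the two exponents that can be stated in terms of an unknown $Q^*$-gap of at most $1/4$.

\section{Related Work}

\paragraph{Regret tails in bandits.}
\citet{salomon} limited the concentration of regret using two instances that agree on an arm that is optimal in only one of them. \citet{fan} showed that asymptotically optimal algorithms have heavy tails; see also \citet{panda}. The closest lower bound to ours is that of \citet[Theorem 1]{szz}. For such a pair of Gaussian bandits, it bounds $\ln(1/\PP(R_K\ge\eps K))$ on one instance by a multiple of the expected regret on the other. \citet{gupta} find the exact constant for two Gaussian arms and a slowly varying budget. The two-instance step of our Lemma~\ref{lem:chain} is this known argument. Our contribution is to determine how many times it can be iterated within a class of MDPs, and to show that the resulting bound is attained.

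\paragraph{Regret tails in MDPs.}
\citet{km} treat UCBVI and optimistic $Q$-learning. \citet{leeoh} allow general bonus sequences and obtain order-optimal trade-offs. In both works the growth rate of the budget is fixed before any data are seen. To our knowledge, no earlier result gives a positive separation on every instance, or limits the separation on a single instance. The dependence on $S$, $H$ and $g_0$ that we find has no counterpart in bandits.

\paragraph{Related techniques.}
Knowing the optimal value \citep{salomon} or a satisficing level \citep{feng} permits lighter tails. Our rule of enlarging the confidence sets until the optimistic value is high enough is related to the GCL$^*$ policy of \citet{salomon}, but needs no target value. Algorithm~\ref{alg:score} is forced exploration \citep{cowan} with a data-dependent rate. The word \emph{decoy} is borrowed from \citet{slivkins}. Counters built from MDPs are familiar from lower bounds for policy iteration \citep{fearnley}. There the counter runs through the policies of one MDP, whereas ours runs through different MDPs.

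\section{Problem Formulation}

We use the model of \citet{km} and write $[n]=\{0,\dots,n-1\}$. There are $S$ states, $A$ actions, stages $h\in[H]$ with $H\ge2$, and a fixed initial state $s_0$. The rewards $r_h(s,a)\in[0,1]$ are known, and the kernel $P=\{P_h\}_{h=0}^{H-2}$ is unknown. Policies are deterministic and Markov, and $V_h^\pi$, $V_h^*$, $Q_h^*$ are the usual value functions. Let $\mu_P^\pi$ be the law of one trajectory under $\pi$, and put $v(\pi)=V_0^\pi(s_0)$ and $v^*=V_0^*(s_0)$.

A policy is \emph{optimal} if $v(\pi)=v^*$. Equivalently, it maximizes $Q_h^*(s,\cdot)$ at every pair $(h,s)$ that it reaches with positive probability. The \emph{global $Q^*$-gap} $\gapstar(P)$ is the smallest positive value of $V_h^*(s)-Q_h^*(s,a)$. The \emph{policy gap} $\Delta(P)$ is the smallest positive value of $v^*-v(\pi)$. An empty minimum is $\infty$. For given rewards, let
\[
\cP(g)=\{P:\gapstar(P)\ge g\}.
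\]

In episode $k\in[K]$ an algorithm selects a policy $\pi^k$, possibly at random, and observes its trajectory $(s_h^k,a_h^k)_{h\in[H]}$. Its regret is $R_K=\sum_{k\in[K]}(v^*-v(\pi^k))$. A \KD{} algorithm may depend on $K$, and a \KI{} (anytime) algorithm may not. All our lower bounds apply to both kinds.

The \emph{mean exponent} and \emph{tail exponent} of an algorithm at $P$ are
\[
\beta(P)=\limsup_{K\to\infty}\frac{\ln(1+\E_P[R_K])}{\ln K},\qquad
\tau(P)=\inf_{\eps>0}\liminf_{K\to\infty}\frac{\ln\big(1-\ln\PP_P(R_K\ge\eps K)\big)}{\ln K}.
\]
Thus $\beta\in[0,1]$ and $\tau\in[0,\infty]$. The \emph{separation} is
\[
\eta(P)=\tau(P)-\beta(P).
\]
In this notation, \eqref{eq:known} gives $\beta(P)\le\alpha\le\tau(P)$, and hence $\eta(P)\ge0$, for every $P$.

\section{Main Results}

Section~\ref{sec:known} determines the optimal separation when a lower bound on the $Q^*$-gap is known. Section~\ref{sec:unknown} treats the case of no prior knowledge.

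\subsection{Optimal separation under a global $Q^*$-gap}\label{sec:known}

\begin{theorem}\label{thm:lower}
Let $S\ge4$, $A\ge3$, $H\ge2$ and $0<g_0\le g\le1/6$, and put $m=\lfloor S/2\rfloor-1$. There is a reward function for which the following holds. If an algorithm has $\eta\ge0$ on $\cP(g_0)$, then some $P\in\cP(g)$ satisfies
\[
\eta(P)\le\frac{g\,(g_0/m)^{H-2}}{\prod_{j=1}^{H-1}(j-5g)}.
\]
\end{theorem}

For $g_0=g$ the conclusion holds for every algorithm, since one that violates the hypothesis has $\eta(P)<0$ for some $P\in\cP(g)$.

The matching algorithm ranks policies by a \emph{score}. By this we mean a map $\Phi$ from distributions on trajectories to $[0,1]$ whose restriction to the distributions with any given support is continuous. Let $\Pi_0$ be the set of policies that maximize the known reward at stage $H-1$ in every state. Algorithm~\ref{alg:score} explores more when the best score it currently sees is low.

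\begin{algorithm}[ht]
\caption{Score-dependent forced exploration}\label{alg:score}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a score $\Phi$ and $\theta\in(0,1)$. Put $f(y)=(1+\theta)/2-\theta y$.
\STATE \textbf{Init:} Play each policy in $\Pi_0$ once.
\FOR{$k=|\Pi_0|,|\Pi_0|+1,\dots$}
\STATE For $\pi\in\Pi_0$, let $N_k(\pi)$ be its number of plays and $\hat\mu_k^\pi$ the empirical law of their trajectories.
\STATE Put $y_k=\max_{\pi\in\Pi_0}\Phi(\hat\mu_k^\pi)$.
\STATE If $\min_{\pi\in\Pi_0} N_k(\pi)<k^{f(y_k)}$, \textbf{explore:} play a least-played policy in $\Pi_0$.
\STATE Otherwise \textbf{exploit:} play a policy that attains $y_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $S$, $A$, $H$ and $r$, and all $0<g_0\le g$, there is a score with which Algorithm~\ref{alg:score} satisfies
\[
\eta(P)\ge\theta\,\frac{\min\{\gapstar(P),g\}\,(2g_0/S)^{H-2}}{\prod_{j=1}^{H-1}(j+3g)}
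\qquad\text{for every }P\in\cP(g_0).
\]
\end{theorem}

Algorithm~\ref{alg:score} enumerates policies and is not efficient. Its purpose is to show that Theorem~\ref{thm:lower} is sharp. For given rewards, take the supremum of $\inf_{P\in\cP(g)}\eta(P)$ over algorithms with $\eta\ge0$ on $\cP(g_0)$. Let $\eta^*(g_0,g)$ be the infimum of this quantity over reward functions.

\begin{cor}\label{cor:main}
For the parameters of Theorem~\ref{thm:lower}, and for \KD{} and \KI{} algorithms alike,
\[
\eta^*(g_0,g)=\frac{g}{(H-1)!}\Big(\frac{2g_0}{S}\Big)^{H-2}\exp\Big(\mathcal O\Big(\frac HS+g\ln H\Big)\Big),
\]
where the implied constant is universal.
\end{cor}
\begin{proof}
Let $\theta\to1$ and combine the two theorems. We have $1\le S/(2m)\le1+12/S$, and both $\ln(1-5g/j)$ and $\ln(1+3g/j)$ are $\mathcal O(g/j)$.
\end{proof}

For $H=2$ there is one unknown decision per episode, as in a bandit, and $g_0$ plays no role. For $H\ge3$ the optimal separation vanishes as $g_0\to0$, even when the true gap is fixed. The next result shows that small transition probabilities alone cause neither this effect nor the exponential dependence on $H$. Let $\cP_+$ be the set of kernels with no zero entry.

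\begin{prop}\label{prop:positive}
For all rewards there is a score with which Algorithm~\ref{alg:score} has $\eta(P)\ge\theta\,\gapstar(P)/(SH^2)$ for every $P\in\cP_+$. Conversely, let $S\ge4$, $A\ge2$, $H\ge3$ and $0<g\le1/6$. For some reward function, every algorithm has $\eta(P)\le36g/(SH^2)$ for some $P\in\cP_+\cap\cP(g)$.
\end{prop}

\subsection{No prior knowledge: UCBVI with a value-dependent budget}\label{sec:unknown}

Fix $\alpha_0,\theta>0$ with $\alpha_0+\theta<1$. For $v\in[0,H]$, define
\[
\alpha(v)=\alpha_0+\theta\Big(1-\frac vH\Big),\qquad
L_k(v)=\begin{cases}K^{\alpha(v)},&\KD,\\ (k+1)^{\alpha(v)},&\KI.\end{cases}
\]
Let $n_h^k(s,a)$ and $\hat P_h^k$ be the visit counts and the empirical kernel before episode $k$, with unvisited rows uniform. For a budget $\lambda\ge1$, put $b_\lambda(n)=H\sqrt{(S+\lambda)/n}$ and $b_\lambda(0)=\infty$. Starting from $V_H^{k,\lambda}\equiv0$, let
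\begin{align*}
Q_h^{k,\lambda}(s,a)&=\min\big\{r_h(s,a)+\hat P_h^kV_{h+1}^{k,\lambda}(s,a)+b_\lambda(n_h^k(s,a)),\,H-h\big\},\\
V_h^{k,\lambda}(s)&=\max_aQ_h^{k,\lambda}(s,a).
\end{align*}
The transition term is zero at $h=H-1$.

\begin{algorithm}[ht]
\caption{UCBVI with a value-dependent budget}\label{alg:ucbvi}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots,K-1$}
\STATE \textbf{Planning:} Let $\lambda_k$ be the least $\lambda\in\{1,2,4,\dots\}$ with $\lambda\ge L_k\big(V_0^{k,\lambda}(s_0)\big)$.
\STATE \textbf{Execution:} Play a policy $\pi^k$ that is greedy for $Q^{k,\lambda_k}$.
\STATE \textbf{Update:} Add the trajectory to the counts and the empirical kernel.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each episode needs $\mathcal O(\ln K)$ passes of value iteration. Setting $\theta=0$ gives back the budgets $K^{\alpha_0}$ and $(k+1)^{\alpha_0}$ of \citet{km}, up to a constant factor. Below, $\alpha^*=\alpha(v^*)$ and $\Gamma=H^4SA\ln(eK)$. We have not optimized the factor $\Gamma$. We assume $\Delta<\infty$, since otherwise the regret is zero.

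\begin{theorem}\label{thm:ucbvi}
Let $d\in[0,\Delta)$ and $B=72\,\Gamma\Delta/(\Delta-d)^2$. For all $x\ge B(S+K^{\alpha^*})$, Algorithm~\ref{alg:ucbvi} satisfies
\[
\PP(R_K\ge x)\le2SAHK\exp\Big(-\min\Big\{\frac xB,\;T^{\alpha^*+\theta d/H}\Big\}\Big),
\qquad T=\begin{cases}K,&\KD,\\ x/(2H),&\KI.\end{cases}
\]
\end{theorem}

\begin{prop}\label{prop:mean}
With either schedule, Algorithm~\ref{alg:ucbvi} satisfies
\[
\E[R_K]\le\frac{8\Gamma(S+K^{\alpha^*})}{\gapstar}+H\big(\ln(eSAHK)\big)^{1/\alpha_0}+H.
\]
\end{prop}

Taking $x=\eps K$, then $K\to\infty$, and then $d\to\Delta$ gives the following.

\begin{cor}\label{cor:ucbvi}
On every MDP, Algorithm~\ref{alg:ucbvi} has $\beta\le\alpha^*$ and $\tau\ge\alpha^*+\theta\Delta/H$. Hence $\eta\ge\theta\Delta/H>0$.
\end{cor}

So on each MDP the algorithm has the mean exponent that \eqref{eq:known} gives for $\alpha=\alpha^*$, and a strictly larger tail exponent. It does not dominate a single fixed choice of $\alpha$, because $\alpha^*$ varies with the MDP. By the lower bound of \citet{szz}, such variation is unavoidable. Since $\theta$ can be arbitrarily close to one, the last theorem shows that Corollary~\ref{cor:ucbvi} is nearly best possible.

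\begin{theorem}\label{thm:policygap}
Let $S\ge4$, $A\ge2$ and $H\ge3$. There is a reward function for which the following holds. If an algorithm has $\eta\ge0$ on every kernel, then for each $0<\delta\le1/(8H)$ there is a kernel $P$ with
\[
\gapstar(P)=\frac14,\qquad\Delta(P)=\delta,\qquad\eta(P)\le\frac{\delta}{H-2}.
\]
\end{theorem}

In particular, suppose that an algorithm satisfies $\eta(P)\ge\varphi(\gapstar(P))$ for all $P$, where $\varphi\ge0$ is nondecreasing. Then $\varphi$ vanishes on $(0,1/4]$.

\section{Proof sketch}

\paragraph{Chains of decoys.}
Suppose that the optimal policies of $P'$ behave identically in $P$ but are suboptimal there. Then the tail exponent at $P$ is at most the mean exponent at $P'$. Along a chain of such pairs, the mean exponent falls by at least the separation at each step. It lies in $[0,1]$, so a chain with $n$ steps forces a separation of at most $1/n$ somewhere.

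\paragraph{A counter.}
Take $g_0=g$. Each change of the optimal action at a reachable pair $(h,s)$ raises its value by at least $g$. This can happen about $(H-1-h)/g$ times while the pair stays reachable. Once the optimal policy avoids the pair, its value can be reset unobserved. We split the states into two blocks and let each change at one stage switch the block used at the next. The stages become the digits of a counter, and each digit after the first has about $(S/2)(H-1-h)/g$ values.

\paragraph{A matching score.}
For the upper bound we need a score that some policy beats by a fixed margin whenever the current policy is suboptimal. We use a weighted sum of the values of all states, assigning to each unreached state the midpoint of its range. A change of support then costs at most half a range per state. The weights make one improvement pay for all such costs at later stages. This reproduces the factor $S/2$.

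\paragraph{Optimism.}
A learner that keeps playing a suboptimal policy sees an optimistic value of about $v^*-\Delta$ or less. Algorithm~\ref{alg:ucbvi} then uses a budget of about $L_k(v^*-\Delta)$ or more, and this governs the tail. On typical runs its budget is at most $2L_k(v^*)$, and this governs the mean.

\section{Proof Analysis}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call $P'$ a \emph{decoy} for $P$, and write $P'\to P$, if
\begin{enumerate}[label=(\roman*),nosep]
\item the two kernels have the same zero entries;
\item $\mu_{P'}^\pi=\mu_P^\pi$ for every policy $\pi$ that is optimal in $P'$;
\item $v^*(P')<v^*(P)$.
\end{enumerate}

\begin{lemma}\label{lem:chain}
Let $P^0\to P^1\to\dots\to P^n$. If an algorithm has $\eta(P^t)\ge0$ for all $t$, then $\sum_{t=1}^n\eta(P^t)\le1$.
\end{lemma}

\begin{proof}
Consider one step $P'\to P$. We first note that $\E_{P'}[R_K]=o(K)$. Otherwise, for some $\eps>0$ and infinitely many $K$, we have $\E_{P'}[R_K]\ge2\eps K$ and hence $\PP_{P'}(R_K\ge\eps K)\ge\eps/H$. This would give $\beta(P')=1$ and $\tau(P')=0$, contrary to $\eta(P')\ge0$.

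Let $J$ count the episodes whose policy is suboptimal in $P'$. Then $\E_{P'}[J]\le\E_{P'}[R_K]/\Delta(P')$, so the event $E=\{J\le K/2\}$ satisfies $\PP_{P'}(E)\to1$. By (i), $\kappa=\max_\pi\KL(\mu_{P'}^\pi\|\mu_P^\pi)$ is finite. Data processing, the chain rule for the $K$-episode history, and (ii) give
\[
\PP_{P'}(E)\ln\frac1{\PP_P(E)}-\ln2\;\le\;\KL(\PP_{P'}\|\PP_P)\;\le\;\kappa\,\E_{P'}[J].
\]
Hence $-\ln\PP_P(E)=\mathcal O(1+\E_{P'}[R_K])$. On $E$, the regret in $P$ is at least $(v^*(P)-v^*(P'))K/2$ by (ii). By (iii), it follows that $\tau(P)\le\beta(P')$.

Therefore $\eta(P^t)\le\beta(P^{t-1})-\beta(P^t)$ for each $t\ge1$. The sum telescopes to at most one.
\end{proof}

\paragraph{The kernels.}
There are two absorbing states $\top$ and $\bot$, and $2m$ \emph{decision states} $(b,i)$ with $b\in\{0,1\}$ and $i\in[m]$. The states with first coordinate $b$ form \emph{block} $b$. If $S$ is odd, the remaining state is absorbing. Let $s_0=(0,0)$. The reward is one in $\top$ and zero elsewhere. We use actions $0,1,2$. Further actions are copies of action $2$ and are identified with it.

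Put $\sigma_{H-2}=g$, and $\sigma_h=g_0$ for $h<H-2$. For $h\le H-2$, let
\begin{equation}\label{eq:nh}
n_h=\Big\lceil\frac{H-1-h-2g}{\sigma_h}\Big\rceil-2\;\ge\;\frac{H-1-h-4g}{\sigma_h}\;\ge\;2.
\end{equation}
The \emph{levels} of stage $h$ are $g$ and the numbers $2g+i\sigma_h$ for $0\le i\le n_h+1$. All are strictly less than $H-1-h$. We can therefore choose $c>1$, and then $\rho>0$, such that
\[
\rho H\le(c-1)g_0\qquad\text{and}\qquad\frac{cz}{H-1-h}+\rho<1\quad\text{for every level $z$ of every stage $h$}.
\]

A \emph{row} is a triple $(h,s,a)$ with $h\le H-2$ and $s$ a decision state. We specify a kernel by giving each row a level $z$. The row moves to $\top$ with probability $cz/(H-1-h)$. If $a\in\{0,1\}$, it moves to each state of block $a$ with probability $\rho/m$. The remaining probability goes to $\bot$. All these kernels have the same zero entries.

A row of level $z$ has $Q^*$-value in $[cz,cz+\rho H]$. Distinct levels differ by at least $g_0$. So if two actions $a,a'$ at one pair $(h,s)$ have levels $z>z'$, then
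\begin{equation}\label{eq:levels}
Q_h^*(s,a)-Q_h^*(s,a')\ge c(z-z')-\rho H\ge z-z'.
\end{equation}
At absorbing states and at stage $H-1$, all actions are optimal.

\paragraph{The counter.}
Let $M_0=n_0$, let $M_h=mn_h$ for $1\le h\le H-2$, and put $N=\prod_hM_h$. Write $t\in[N]$ in mixed radix with digits $d_h\in[M_h]$, where $d_0$ is the most significant. Decompose $d_h=i_hn_h+j_h$ with $j_h\in[n_h]$. For $h\in[H]$, put
\[
q_h=\Big\lfloor t\Big/\prod_{l=h}^{H-2}M_l\Big\rfloor,\qquad b_h=q_h\bmod2.
\]
Thus $q_h$ is the number with digits $d_0,\dots,d_{h-1}$, and $b_0=i_0=0$.

The \emph{active} pairs of $t$ are $(0,s_0)$ and the pairs $(h,s)$ with $1\le h\le H-2$ and $s$ in block $b_h$. The \emph{plan} $C_t$ assigns to the active pair $(h,(b_h,i))$
\[
\begin{cases}
\text{action $2$ with level }2g+(n_h+1)\sigma_h,&i<i_h,\\
\text{action $b_{h+1}$ with level }2g+(j_h+1)\sigma_h,&i=i_h,\\
\text{action $2$ with level }2g,&i>i_h.
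\end{cases}
\]
Up to stage $H-2$, a policy that follows $C_t$ reaches a decision state with positive probability exactly at the active pairs.

Now pass from $t-1$ to $t$, and let $h(t)$ be the index of the most significant digit that changes. Write $h=h(t)$. The digit $d_h$ increases by one. The number $q_l$ is unchanged for $l\le h$ and increases by one for $l>h$. Consequently:
\begin{itemize}[leftmargin=*,nosep]
\item At stages $l<h$, the two plans agree.
\item At stages $l>h$, the active blocks are disjoint.
\item At stage $h$, the active pairs are the same. If $i_h$ is unchanged, then only the state with index $i_h$ changes. It switches between actions $0$ and $1$, and its level rises by $\sigma_h$. If $i_h$ rises from $i$ to $i+1$, then state $i$ switches to action $2$ and state $i+1$ switches away from action $2$. Both levels rise by $\sigma_h$, and no other state changes.
\end{itemize}
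We record the outcome.
\begin{quote}
$(\star)$ At a pair active for both $t-1$ and $t$, either the two plans agree, or they use different actions and the level in $C_t$ is higher by $\sigma_{h(t)}$. The second case occurs at least once.
\end{quote}

\paragraph{The chain.}
Define $P^t$ as follows, with $C_{-1}$ empty. The rows used by $C_{t-1}$ or $C_t$ get the levels those plans assign, which is consistent by $(\star)$. At a pair used by neither plan, action $2$ gets level $2g$. Every other row gets level $g$.

Each pair then has a unique highest row. At the active pairs of $t$ it is the row of $C_t$. It exceeds the other rows by at least $g$, except where the two plans disagree, and there it exceeds them by at least $\sigma_{h(t)}$. By \eqref{eq:levels}, $P^t\in\cP(g_0)$ for all $t$. Moreover, $P^t\in\cP(g)$ whenever $h(t)=H-2$, that is, whenever the last digit of $t$ is nonzero.

By \eqref{eq:levels} and induction on the stage, every optimal policy of $P^{t-1}$ follows $C_{t-1}$. The rows of $C_{t-1}$ are the same in $P^{t-1}$ and $P^t$, so such a policy has the same trajectory law in both. By $(\star)$, it reaches a pair at which its action is not optimal in $P^t$. Hence $v^*(P^{t-1})<v^*(P^t)$, and $P^{t-1}\to P^t$.

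By \eqref{eq:nh}, the number of $t\in[N]$ with nonzero last digit is
\[
N'=(M_{H-2}-1)\prod_{h<H-2}M_h\;\ge\;\frac{m^{H-2}\prod_{j=1}^{H-1}(j-5g)}{g\,g_0^{H-2}}.
\]
All terms of the sum in Lemma~\ref{lem:chain} are nonnegative. So one of these $N'$ kernels has $\eta\le1/N'$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $P$ and abbreviate $\Phi(\mu_P^\pi)$ to $\Phi(\pi)$. Put $\Phi^*=\max_{\pi\in\Pi_0}\Phi(\pi)$. We say that the score has \emph{margin} $\gamma>0$ at $P$ if $\Phi(\pi)\le\Phi^*-\gamma$ for every suboptimal $\pi\in\Pi_0$.

\begin{lemma}\label{lem:score}
If the score has margin $\gamma$ at $P$, then Algorithm~\ref{alg:score} has $\eta(P)\ge\theta\gamma$.
\end{lemma}

\begin{proof}
If $\Pi_0$ contains no suboptimal policy, the regret is zero and $\eta=\infty$. Otherwise $\Phi^*\ge\gamma$, so $f^*=f(\Phi^*)$ satisfies $0<f^*<f^*+\theta\gamma<1$.

Fix $0<\zeta<\gamma/2$. Draw in advance an i.i.d.\ sequence of trajectories for each policy. Let $\cE_n$ be the event that, for every $\pi\in\Pi_0$ and every integer $n'\ge n$, the empirical law of its first $n'$ trajectories has score within $\zeta$ of $\Phi(\pi)$. By Lemma~\ref{lem:empirical}, $\PP(\cE_n^c)\le C_1e^{-c_1n}$.

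We claim the following. If $k\ge|\Pi_0|$ and
\begin{equation}\label{eq:window}
k^{f^*+\theta\zeta}\le n\le k^{f^*+\theta(\gamma-\zeta)},
\end{equation}
then on $\cE_n$ either $\pi^k$ is optimal or $N_k(\pi^k)<n$. Suppose instead that $\pi^k$ is suboptimal and $N_k(\pi^k)\ge n$.
\begin{itemize}[leftmargin=*]
\item If the algorithm explores, all counts are at least $n$, so $y_k\ge\Phi^*-\zeta$. Then $N_k(\pi^k)<k^{f(y_k)}\le n$, a contradiction.
\item If it exploits, then $y_k\le\Phi^*-\gamma+\zeta$, and all counts are at least $k^{f(y_k)}\ge n$. Hence $y_k\ge\Phi^*-\zeta$, which contradicts $\zeta<\gamma/2$.
\end{itemize}

For the mean, apply the claim in each episode $k$ with $n=k^{f^*+\theta\zeta}$. The failure probabilities are summable, so
\[
\E[R_K]\le H|\Pi_0|K^{f^*+\theta\zeta}+\mathcal O(1).
\]

For the tail, fix $\eps\in(0,1)$, and put $k_0=\lfloor\eps K/(2H)\rfloor$ and $n=k_0^{f^*+\theta(\gamma-\zeta)}$. Then $n=o(K)$. For large $K$, \eqref{eq:window} holds for all $k_0\le k<K$. On $\cE_n$ we therefore have
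\[
R_K\le Hk_0+H|\Pi_0|(n+1)<\eps K.
\]
This gives $\tau(P)\ge f^*+\theta(\gamma-\zeta)$. Let $\zeta\to0$.
\end{proof}

\paragraph{The score.}
Let $\mu$ be a distribution on trajectories from $s_0$. Let $\cS_h(\mu)$ be the support of its state at stage $h$. For $s\in\cS_h(\mu)$, put $V_h^\mu(s)=\E_\mu[\sum_{l\ge h}r_l(s_l,a_l)\mid s_h=s]$. For $\mu=\mu_P^\pi$ this equals $V_h^\pi(s)$. With $\bar r_h(s)=\max_ar_h(s,a)$ and $D_h=H-1-h+g$, define
\[
\phi_h(\mu,s)=\begin{cases}\big(V_h^\mu(s)-\bar r_h(s)+g\big)_+,&s\in\cS_h(\mu),\\ D_h/2,&\text{otherwise.}\end{cases}
\]
Then $0\le\phi_h\le D_h$. Define weights by $w_{H-2}=1$ and $w_{h-1}=w_h(1+SD_h/(2g_0))$. Telescoping gives
\begin{equation}\label{eq:weights}
\frac S2\sum_{l=h+1}^{H-2}w_lD_l=g_0(w_h-1).
\end{equation}
Set
\[
F(\mu)=w_0\phi_0(\mu,s_0)+\sum_{h=1}^{H-2}w_h\sum_s\phi_h(\mu,s).
\]
We have $1+SD_h/(2g_0)\le(S/(2g_0))(H-1-h+3g)$. Together with \eqref{eq:weights}, this yields
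\[
0\le F\le w_0(D_0+2g_0)\le U\coloneqq\Big(\frac S{2g_0}\Big)^{H-2}\prod_{j=1}^{H-1}(j+3g).
\]
On distributions with a given support, the sets $\cS_h(\mu)$ are fixed and the conditional expectations are continuous. So $\Phi=F/U$ is a score.

\paragraph{Its margin.}
Let $P\in\cP(g_0)$ and $\tilde g=\min\{\gapstar(P),g\}\ge g_0$. A suboptimal $\pi\in\Pi_0$ takes a non-optimal action at some reached pair $(h,\tilde s)$ with $h\le H-2$. Let $\pi'\in\Pi_0$ follow $\pi$ before stage $h$ and be greedy for $Q^*$ from stage $h$ on. Then $V_l^{\pi'}\ge V_l^\pi$ at every stage and state. The two policies reach the same states at stages $l\le h$.

Thus no term of $F$ at a stage $l\le h$ decreases when $\pi$ is replaced by $\pi'$. At $(h,\tilde s)$ we have $V_h^{\pi'}(\tilde s)=V_h^*(\tilde s)\ge\bar r_h(\tilde s)$ and $V_h^\pi(\tilde s)\le V_h^*(\tilde s)-\tilde g$. Since $\tilde g\le g$, the term $\phi_h(\cdot,\tilde s)$ rises by at least $\tilde g$.

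Now consider a stage $l>h$. If both policies reach $s$, then $\phi_l(\cdot,s)$ does not decrease. Otherwise one of its two values is $D_l/2$, so it decreases by at most $D_l/2$. By \eqref{eq:weights} and $w_h\ge1$,
\[
F(\mu_P^{\pi'})-F(\mu_P^\pi)\ge w_h\tilde g-g_0(w_h-1)\ge\tilde g.
\]
The score has margin $\tilde g/U$, and Lemma~\ref{lem:score} completes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:positive}}

Use the score $\Phi(\mu)=(SH^2)^{-1}\sum_h\sum_{s\in\cS_h(\mu)}V_h^\mu(s)$. For $P\in\cP_+$, all policies reach the same pairs. Replacing a suboptimal $\pi$ by the policy $\pi'$ above lowers no term, and it raises one by at least $\gapstar(P)$. Lemma~\ref{lem:score} gives the first claim.

For the converse, keep the absorbing states $\top,\bot$ and the reward from the proof of Theorem~\ref{thm:lower}. Use actions $0$ and $1$, with further actions copying action $1$. At stage $0$, let every action at a non-absorbing state lead to $\bot$. Give each pair $(h,s)$ with $1\le h\le H-2$ and $s\notin\{\top,\bot\}$ an integer counter
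\[
z\in\{2,\dots,\lceil(H-1-h)/g\rceil-1\}.
\]
At this pair, action $z\bmod2$ moves to $\top$ with probability $cgz/(H-1-h)$, and the other action does so with probability $cg(z-1)/(H-1-h)$. The rest goes to $\bot$. Here $c>1$ is chosen so that all these probabilities are less than one.

Mix every transition law with a small common weight of the uniform distribution. The resulting kernels lie in $\cP_+$. There are finitely many of them and $Q^*$ is continuous in the kernel. So for a small enough weight they lie in $\cP(g)$, with action $z\bmod2$ strictly better than the other at each such pair.

Raising one counter by one changes only the transition law of the worse action at that pair, and makes it the better one. The pair is reached by every policy, so the old kernel is a decoy for the new one. Raising the counters one step at a time gives a chain with at least
\[
(S-2)\sum_{j=1}^{H-2}\Big(\frac jg-3\Big)\ge\frac{(S-2)(H-1)(H-2)}{4g}\ge\frac{SH^2}{36g}
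\]
steps. Either $\eta<0$ somewhere on the chain, or Lemma~\ref{lem:chain} applies.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ucbvi}}

Fix $\ell\ge1$ and $u\in[0,v^*]$, and put $\bar\ell=\max\{\ell,K^{\alpha^*}\}$. Write $V^k=V^{k,\lambda_k}$ and $Q^k=Q^{k,\lambda_k}$. Let $\E_k$ denote expectation given $\pi^k$ and the episodes before $k$.

\paragraph{The good event.}
Let $\cG^k$ be the event that
\[
\|\hat P_h^k(\cdot\mid s,a)-P_h(\cdot\mid s,a)\|_1\le2b_\ell(n_h^k(s,a))/H\qquad\text{for all $s$, $a$ and $h\le H-2$}.
\]
By Lemma~\ref{lem:weissman}, all the events $\cG^k$ hold with probability at least $1-SAHKe^{-2\ell}$. On $\cG^k$ we have $|(\hat P_h^k-P_h)V(s,a)|\le b_\ell(n_h^k(s,a))$ for every $V$ with values in $[0,H]$. For $\lambda\ge\ell$, this gives $Q_h^{k,\lambda}\ge\min\{r_h+P_hV_{h+1}^{k,\lambda},H-h\}$. By backward induction,
\begin{equation}\label{eq:optimism}
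V_h^{k,\lambda}\ge V_h^*\qquad\text{for all $h$ and all }\lambda\ge\ell.
\end{equation}

\paragraph{The selected budget.}
Call episode $k$ \emph{covered} if $L_k(u)\ge\ell$. We claim that in a covered episode, on $\cG^k$,
\begin{equation}\label{eq:budget}
\lambda_k\le2\bar\ell\qquad\text{and}\qquad V_0^k(s_0)\ge u.
\end{equation}
Put $\ell_k=\max\{\ell,L_k(v^*)\}$. Since $L_k$ is nonincreasing, $\ell_k\le L_k(u)$. Let $\lambda$ be the power of two in $[\ell_k,2\ell_k)$. By \eqref{eq:optimism}, $L_k(V_0^{k,\lambda}(s_0))\le L_k(v^*)\le\lambda$. Hence $\lambda_k\le\lambda\le2\bar\ell$.

If $\lambda_k=\lambda$, then $V_0^k(s_0)\ge v^*\ge u$. Otherwise
\[
L_k(V_0^k(s_0))\le\lambda_k\le\lambda/2<\ell_k\le L_k(u),
\]
so $V_0^k(s_0)>u$. This proves \eqref{eq:budget}.

\paragraph{The sum of bonuses.}
Define
\[
c_h^k=\min\big\{H,\,2b_{2\bar\ell}(n_h^k(s_h^k,a_h^k))\big\},\qquad X_k=H^{-3}\sum_h(c_h^k)^2\in[0,1].
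\]
The Cauchy--Schwarz inequality and a harmonic sum over the visits to each $(h,s,a)$ give, on every run,
\begin{equation}\label{eq:counts}
\Big(\sum_hc_h^k\Big)^2\le H^4X_k,\qquad
\sum_{k\in[K]}X_k\le SA\big(1+4(S+2\bar\ell)\ln(eK)\big)\le\frac{8\Gamma(S+\bar\ell)}{H^4}.
\end{equation}
In a covered episode, on $\cG^k$, the residual $Q_h^k-r_h-P_hV_{h+1}^k$ is at most $H$. It is also at most $b_{\lambda_k}+b_\ell\le2b_{2\bar\ell}$, evaluated at the visit count. Summing the residuals along $\pi^k$ gives, at each reached pair,
\begin{equation}\label{eq:residual}
V_h^k(s)-V_h^{\pi^k}(s)\le\E_k\Big[\sum_{l\ge h}c_l^k\,\Big|\,s_h^k=s\Big].
\end{equation}
By \eqref{eq:budget}, \eqref{eq:counts} and Jensen's inequality, $(u-v(\pi^k))_+^2\le H^4\E_k[X_k]$. Lemma~\ref{lem:martingale} now shows that, with probability at least $1-2SAHKe^{-\ell}$,
\begin{equation}\label{eq:master}
\sum_{k\text{ covered}}\big(u-v(\pi^k)\big)_+^2\le18\,\Gamma(S+\bar\ell).
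\end{equation}

\paragraph{Choice of parameters.}
Take $u=v^*-d$, which is nonnegative because $\Delta\le v^*$. Then $\alpha(u)=\alpha^*+\theta d/H$. Take $\ell=\min\{x/B,T^{\alpha(u)}\}$. Since $x\ge2B\ge2H$, we have $\ell\ge1$. Also $\bar\ell\le x/B$ and $S<x/B$.

A suboptimal episode has loss $y=v^*-v(\pi^k)\ge\Delta$. The function $(y-d)^2/y$ increases for $y>d$, so $y\le\Delta(y-d)^2/(\Delta-d)^2$. When \eqref{eq:master} holds, the covered episodes thus contribute at most $B(S+\bar\ell)/4<x/2$ to the regret.

Under \KD{} all episodes are covered. Under \KI{} those with $k+1\ge x/(2H)$ are covered, and the others contribute at most $x/2$. In both cases $R_K<x$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mean}}

Use the preceding notation with $u=v^*$ and $\ell=\ln(eSAHK)$. The episodes with $k+1<\ell^{1/\alpha_0}$ contribute at most $H\ell^{1/\alpha_0}$. Those in which $\cG^k$ fails contribute at most $HK\cdot SAHKe^{-2\ell}\le H$ in expectation.

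If any other episode exists, then $\bar\ell=K^{\alpha^*}$. Each such episode is covered and has $\lambda_k\ge L_k(H)\ge\ell$. Hence $V^k\ge V^*$ by \eqref{eq:optimism}.

Following \citet{km}, let $\upsilon$ be the first stage of the episode at which the action is not optimal. Put $Z=(V_\upsilon^*-V_\upsilon^{\pi^k})(s_\upsilon^k)$, with $Z=0$ if there is no such stage. The Bellman equations give $v^*-v(\pi^k)=\E_k[Z]$. If $\upsilon$ exists, then
\[
\gapstar\le Z\le(V_\upsilon^k-V_\upsilon^{\pi^k})(s_\upsilon^k).
\]
By \eqref{eq:residual}, the Markov property at $\upsilon$, Jensen's inequality and \eqref{eq:counts},
\[
v^*-v(\pi^k)\le\frac{\E_k[Z^2]}{\gapstar}\le\frac{H^4\E_k[X_k]}{\gapstar}.
\]
Sum over $k$, take expectations, and use \eqref{eq:counts} again.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:policygap}}

Use the absorbing states $\top,\bot$ and the same reward as before, and two states $x_0=s_0$ and $x_1$. Actions other than $0$ and $1$ copy action $1$. All probability not assigned below goes to $\bot$, except that $\top$ stays absorbing.

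At stage $1$ in $x_b$, action $0$ moves to $\top$ with probability $1/(2(H-2))$. Action $1$ does so with probability $1/(4(H-2))$ if $x_b$ is \emph{low}, and $3/(4(H-2))$ if $x_b$ is \emph{high}. At stage $0$ in $s_0$, action $b$ moves to $x_b$ with probability $4\delta$ and to $\top$ with probability $u_b/(H-1)$. Thus $Q_0^*(s_0,b)$ is $u_b+2\delta$ if $x_b$ is low, and $u_b+3\delta$ if it is high.

Let $N=\lceil(H-2)/\delta\rceil$. Choose $\delta'\in(\delta,1/4)$ with $(N-1)\delta'\le H-2$, and put $z_j=1/4+(j-1)\delta'$ for $0\le j\le N$. For $1\le j\le N$ and $b=j\bmod2$, define two kernels:
\[
\begin{array}{c|cccc}
&u_b&x_b&u_{1-b}&x_{1-b}\\\hline
P^{2j-2}&z_j&\text{low}&z_{j-1}&\text{high}\\
P^{2j-1}&z_j&\text{high}&\delta&\text{low}
\end{array}
\]
Since $z_0>0$ and $z_N/(H-1)+4\delta<1$, these are valid kernels with the same zero entries.

In $P^{2j-2}$, optimal play is action $b$ followed by action $0$ at $x_b$, because $z_j+2\delta>z_{j-1}+3\delta$. These two transition laws are unchanged in $P^{2j-1}$. There, optimal play is action $b$ followed by action $1$. For $j<N$, those two laws are unchanged in $P^{2j}$. The optimal values satisfy $z_j+2\delta<z_j+3\delta<z_{j+1}+2\delta$. Hence $P^0\to P^1\to\dots\to P^{2N-1}$.

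In $P^{2j-1}$, the positive action gaps are $1/4$ and $z_j\ge1/4$. The policy values are $z_j+3\delta$, $z_j+2\delta$, $3\delta$ and $2\delta$. So $\gapstar=1/4$ and $\Delta=\delta$. By Lemma~\ref{lem:chain}, one of these $N$ kernels has $\eta\le1/N\le\delta/(H-2)$.\hfill$\square$

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:empirical}
In the proof of Lemma~\ref{lem:score}, $\PP(\cE_n^c)\le C_1e^{-c_1n}$ for constants $C_1,c_1>0$ that do not depend on $n$.
\end{lemma}
\begin{proof}
Fix $\pi$ and put $\mu=\mu_P^\pi$. An empirical law $\hat\mu$ is almost surely supported inside the finite support of $\mu$. If $\xi>0$ is small enough and $\|\hat\mu-\mu\|_\infty\le\xi$, the two supports coincide and $|\Phi(\hat\mu)-\Phi(\mu)|\le\zeta$. With $n'$ samples, Hoeffding's inequality bounds the probability that $\|\hat\mu-\mu\|_\infty>\xi$ by $2|\mathrm{supp}\,\mu|\,e^{-2n'\xi^2}$. Sum over $n'\ge n$ and $\pi\in\Pi_0$.
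\end{proof}

\begin{lemma}\label{lem:weissman}
$\PP\big(\bigcup_{k\in[K]}(\cG^k)^c\big)\le SAHKe^{-2\ell}$.
\end{lemma}
\begin{proof}
By \citet[Theorem 2.1]{weissman}, the empirical law $\hat p$ of $n$ independent samples from a law $p$ on $S$ points satisfies $\PP(\|\hat p-p\|_1\ge\xi)\le2^Se^{-n\xi^2/2}$. For $\xi=2\sqrt{(S+\ell)/n}$ this is at most $e^{-2\ell}$. Draw the successive next states of each $(h,s,a)$ in advance, and take a union bound over these triples and $1\le n\le K$.
\end{proof}

\begin{lemma}\label{lem:martingale}
With probability at least $1-e^{-\ell}$, we have $\sum_{k\in[K]}\E_k[X_k]\le2\sum_{k\in[K]}X_k+2\ell$.
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_k[e^{-X_k}]\le e^{-\E_k[X_k]/2}$. Hence $\exp\big(\sum_k(\E_k[X_k]/2-X_k)\big)$ has expectation at most one. Apply Markov's inequality.
\end{proof}

\end{document}
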